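# Optimal Potentials for the Random-Stopping Version of Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when the number of periods is random with mean $1/\delta$. In contrast to the geometric stopping model, the stopping time may depend on the losses. This version of the problem can be solved for every number $N$ of experts. If the losses lie in $[-1,1]$ and have conditional second moments at most $\sigma^2\le 2/3$, then the minimax regret is asymptotic to
$$\sigma\sqrt{\frac{1+2\log(N/2)}{\delta}}\qquad(\delta\to0),$$
and explicit strategies for both parties attain this value. With no restriction on the second moments ($\sigma=1$), the formula is an upper bound for every $\delta$, and its numerator is sharp up to an additive $o(1)$ as $N\to\infty$. As a consequence, the least range of a 1-strongly convex regularizer on the simplex, or equivalently the least error of a 1-smooth upper approximation of the maximum, is $\log(N/2)+\frac12-o(1)$. The same potential gives the best constant, in every dimension, in an inequality for the largest eigenvalue of a stopped matrix martingale. For $\sigma^2\le2/3$ we also find the exact fixed horizon constant for every $N$.

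## 1 Introduction

We consider the following repeated game.

> **Prediction with expert advice.** In period $t=1,2,\dots$, the *player* chooses a distribution $p_t\in\Delta_N$ over $N\ge2$ experts, and the *adversary* chooses a distribution $a_t$ on $[-1,1]^N$. An expert $I_t\sim p_t$ and a loss vector $q_t\sim a_t$ are then drawn independently and shown to both parties.

If the game lasts $\tau$ periods, the regret is
$$R(p,a)=\mathbb E\Big[\sum_{t\le\tau}q_{t,I_t}-\min_i\sum_{t\le\tau}q_{t,i}\Big].$$
In the *fixed horizon* version, $\tau$ is a known constant. In the *geometric* version, it is an independent geometric variable with mean $1/\delta$. Our subject is the *random-stopping* version. Before each period the adversary decides whether to stop, using the history and private randomness, subject only to $\mathbb E\tau\le1/\delta$.

We also fix $\sigma\in(0,1]$ and require $\mathbb E_{a_t}q_i^2\le\sigma^2$ for every $i$ and $t$. For $\sigma=1$ this is no restriction. For small $\sigma$ it is a discrete counterpart of the model of Freund (2009) and Portella et al. (2022), in which the experts are arbitrarily correlated diffusions. We write $V_{N,\sigma}(\delta)=\inf_p\sup_aR(p,a)$ for the minimax regret under random stopping.

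A basic aim in this area is to find the optimal strategies for each $N$. In the fixed horizon and geometric versions, they are known to leading order for $N\le5$ (Cover, 1965; Gravin et al., 2016; Drenska and Kohn, 2020; Bayraktar et al., 2020a,b, 2026; Calder and Drenska, 2026a,b). The formulas grow rapidly in complexity. For larger $N$, Calder and Drenska (2026c) describe the solution when one expert is far ahead.

Kobzar, Kohn and Wang (2020a,b) obtained bounds for all $N$ from explicit potentials. Their geometric stopping paper studies the exponential weights player, a *heat adversary* that uses nearly independent signs, and a *max adversary* that sets the leading expert against all the others. Its bounds match only for $N=2,3$. We show that, under random stopping, modifications of these strategies give matching bounds for general $N$. Put
$$D_N=\log\frac N2+\frac12 .$$

1. For every $N$ and every $\sigma^2\le2/3$, we prove that $\sqrt\delta\,V_{N,\sigma}(\delta)\to\sigma\sqrt{2D_N}$ (Theorem 5).
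2. For unrestricted losses, we prove that $V_{N,1}(\delta)\le\sqrt{2D_N/\delta}$ for every $\delta$. As $N\to\infty$, the number $D_N$ cannot be lowered by more than $o(1)$ (Theorems 5 and 6).
3. We determine the optimal regularizer on the simplex and the optimal smoothing of the maximum, up to an additive $o(1)$ in their range and error (Corollary 7).
4. We prove a matrix martingale inequality whose constant $\sqrt{2D_N}$ is optimal in every dimension (Theorem 8).
5. For every $N$ and every $\sigma^2\le2/3$, we find the exact leading constant for a fixed horizon (Theorem 9).

The optimal player is simple. It uses exponential weights until one expert holds half of the weight. From then on, it raises the leader's probability linearly in the lead. The optimal adversary splits a private weighting of the experts evenly whenever it can, and otherwise plays the max adversary.

Exactness at fixed $N$ does need a bound on $\sigma$, as we show for $N=3$. We do not determine the exact constant for $\sigma=1$ and fixed $N\ge4$. There our bounds differ by a factor of at most $\sqrt{9/8}$.

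## 2 Notation

The vector of cumulative gains is $x_t=-\sum_{s\le t}q_s$. Since $\mathbb E\tau<\infty$, and the decision to play period $t$ precedes the draws in that period,
$$R(p,a)=\mathbb E\Big[\sum_{t\le\tau}\langle p_t,q_t\rangle+\max_i x_{\tau,i}\Big].\tag{1}$$
When the time index is omitted, subscripts denote coordinates.

We write $D^2f[h]=\langle D^2f\,h,h\rangle$ and $\mathbf 1=(1,\dots,1)$. The set $\Delta^\circ$ consists of the points of $\Delta_N$ with positive coordinates, and $\Delta^\kappa=\{\mu\in\Delta^\circ:\max_i\mu_i\le1-\kappa\}$. A distribution is *symmetric* if it is invariant under $q\mapsto-q$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A convex function $f$ is *1-smooth* for a norm if $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac12\|y\|^2$. A closed convex function is 1-strongly convex for a norm if and only if its conjugate is 1-smooth for the dual norm (see Kakade et al., 2012). The *range* of a function is its maximum minus its minimum.

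## 3 Lower Bounds

Our adversaries maintain a *belief* $\mu\in\Delta^\circ$ about which expert will be best. A *rule* assigns to each $\mu$ a symmetric distribution on $[-1,1]^N$ with $\mathbb E q_i^2\le\sigma^2$. For $q$ drawn from this distribution, set
$$b=\langle\mu,q\rangle,\qquad h_i=\mu_i(q_i-b),\qquad m(\mu)=\mathbb E\langle h,q\rangle,\qquad \mathcal Lf(\mu)=\mathbb E\,D^2f(\mu)[h].\tag{2}$$
Note that $\sum_ih_i=0$.

> **A lower-bound potential** for a rule is a $C^3$ function $\psi$ on a neighborhood of $\Delta^\circ$ such that
> $$\sigma^2\mathcal L\psi\le m^2\quad\text{on }\Delta^\circ.\tag{3}$$
> We also require that, on each $\Delta^\kappa$ with $\kappa>0$, the functions $\psi$ and $\mu_i\mu_j\mu_k\partial_{ijk}\psi$ are bounded and $m$ is bounded away from zero.
>
> The **associated adversary** starts at $\mu_0=\mathbf 1/N$, draws $q_t$ from the rule at $\mu_{t-1}$, and sets $\mu_t=\mu_{t-1}-\eta h_t/m(\mu_{t-1})$. It stops once $\mu_t$ is close to a vertex.

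This adversary gains $\eta$ per period in expectation. The potential bounds how quickly its belief can reach a vertex. The details are in Appendix A.

**Theorem 1 (Random-stopping lower bound).** *Let $\psi$ be a lower-bound potential, and suppose that*
$$\operatorname{gap}(\psi):=\liminf_{\max_i\mu_i\to1}\psi(\mu)-\psi(\mathbf 1/N)>0 .$$
*Then $\liminf_{\delta\to0}\sqrt\delta\,V_{N,\sigma}(\delta)\ge\sigma\sqrt{2\operatorname{gap}(\psi)}$. The adversaries that give this bound do not depend on the player.*

## 4 Upper Bounds

> **An upper-bound potential** is a function $u:\mathbb R^N\to\mathbb R$ with Lipschitz gradient such that $\nabla u\in\Delta_N$, $u(x)\ge\max_ix_i$, and
> $$D^2u(x)[q]\le\sum_iW_i(x)q_i^2\quad\text{for all }q\text{ and almost every }x.\tag{4}$$
> Here $W:\mathbb R^N\to\Delta_N$ must satisfy $W_i(x+y)\le e^{2\|y\|_\infty}W_i(x)$.
>
> The **associated player**, with learning rate $\eta>0$, uses $p_t=\nabla u(\eta x_{t-1})$.

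The next statement is the usual potential argument, also given in Appendix A.

**Theorem 2 (Random-stopping upper bound).** *For every loss sequence and every $T$, the associated player satisfies*
$$\sum_{t\le T}\langle p_t,q_t\rangle+\max_ix_{T,i}\le\frac{u(0)}\eta+\frac\eta2\sum_{t\le T}\|q_t\|_\infty^2 .\tag{5}$$
*Against every adversary in the random-stopping game,*
$$R(p,a)\le\frac{u(0)}\eta+\frac{\eta}{2\delta}\min\{1,e^{2\eta}\sigma^2\}.\tag{6}$$

## 5 The Spliced Potential

Define the *lead* of expert $i$ by
$$d_i(x)=x_i-\log\sum_{j\ne i}e^{x_j},$$
and let $d=\max_id_i$. At most one lead is positive. We splice the exponential potential to a quadratic function of the lead:
$$u(x)=\begin{cases}\displaystyle\log\sum_je^{x_j}+\frac12-\log2,&d\le0,\\[2mm] \displaystyle\max_ix_i+\frac18(2-d)_+^2,&d\ge0.\end{cases}\tag{7}$$
Then $u(0)=D_N$. The gradient of $u$ gives the following strategy.

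> The **spliced player** computes the leads at $\eta x_{t-1}$. If none is positive, it uses exponential weights. If one expert has lead $d>0$, it follows that expert with probability $\min\{1,\frac12+\frac d4\}$. It divides the remaining probability among the others in proportion to their exponential weights.

The dual potential is the negative entropy minus a correction:
$$\Psi(\mu)=\sum_i\mu_i\log\mu_i-\sum_iG(\mu_i).\tag{8}$$
Here $G(s)=0$ for $s\le\frac12$, and
$$G(s)=s\log s+(1-s)\log(1-s)+\log2-2\big(s-\tfrac12\big)^2\qquad\text{for }s\ge\tfrac12 .$$
On $[\frac12,1)$ we have $G''(s)=\frac1{s(1-s)}-4$, so $G$ is $C^3$ on $[0,1)$. Thus $\Psi$ has the regularity required in Section 3. It equals $\frac12-\log2$ at the vertices and $-\log N$ at $\mathbf 1/N$, so $\operatorname{gap}(\Psi)=D_N$. Appendix B verifies the following facts.

**Proposition 3.** *The function $u$ is a convex upper-bound potential, with $W_i(x)$ proportional to $\min\{e^{x_i},\sum_{j\ne i}e^{x_j}\}$. Its conjugate is $\Psi-\frac12+\log2$ on $\Delta_N$. In particular, $\Psi$ is 1-strongly convex for $\|\cdot\|_1$ and has range $D_N$.*

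For the adversary we need loss vectors that are orthogonal to a given weighting and use the full variance of every expert.

**Lemma 4 (Even splitting).** *Let $\omega_1,\dots,\omega_N>0$ satisfy $\max_i\omega_i\le\frac12\sum_i\omega_i$, and let $\sigma^2\le\frac23$. There is a symmetric distribution on at most six points of $[-1,1]^N$ such that $\langle\omega,q\rangle=0$ always and $\mathbb Eq_i^2=\sigma^2$ for every $i$.*

*Proof.* Normalize so that $\sum_i\omega_i=1$, and let $n$ be the first index with $\omega_1+\dots+\omega_n>\frac12$. The three groups $\{i<n\}$, $\{n\}$ and $\{i>n\}$ have weights $A_1,A_2,A_3\le\frac12$. If one of these equals $\frac12$, give that group the loss $\pm\sigma$ and all other experts the opposite loss.

Otherwise the three weights satisfy the strict triangle inequalities. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$, let $v^k$ equal $1$ on group $i$, $-1$ on group $j$, and $c_k=(A_j-A_i)/A_k\in(-1,1)$ on group $k$. Then $\langle\omega,v^k\rangle=0$.

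Choose $k$ with probability $\alpha/(1-c_k^2)$, where the normalizing constant satisfies $\alpha\le\frac13$. Every coordinate of the chosen vector has second moment $1-\alpha\ge\frac23$. Multiply this vector by $\sigma/\sqrt{1-\alpha}$ and by a fair sign. ∎

> The **splitting adversary** uses Lemma 4 with $\omega=\mu$ if $\max_i\mu_i\le\frac12$. Otherwise it uses the max adversary: the expert with $\mu_i>\frac12$ receives $\pm\sigma$ with a fair sign, and all others receive the opposite loss.

We check (3) for $\psi=\Psi$. For every $q$ we have $\sum_ih_i^2/\mu_i=\langle h,q\rangle$. Hence, for any rule,
$$\mathcal L\Psi=m\qquad\text{if }\max_i\mu_i\le\tfrac12.\tag{9}$$
In this region the splitting adversary has $b=0$ and $m=\sigma^2$, so (3) holds with equality.

Now suppose that $s=\mu_1>\frac12$. The max adversary has $|h_1|=2\sigma s(1-s)$ and $m=4\sigma^2s(1-s)$. Therefore
$$\mathcal L\Psi=m-\Big(\frac1{s(1-s)}-4\Big)h_1^2=4h_1^2=\frac{m^2}{\sigma^2},\tag{10}$$
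and again (3) holds with equality.

Theorem 1 now gives a lower bound with gap $D_N$. Theorem 2, with $\eta=\sqrt{2D_N\delta}/\sigma$, gives the matching upper bound.

**Theorem 5 (Minimax regret for every number of experts).** *For every $N\ge2$ and every $\sigma^2\le\frac23$,*
$$\lim_{\delta\to0}\sqrt\delta\,V_{N,\sigma}(\delta)=\sigma\sqrt{1+2\log(N/2)} .$$
*The spliced player and the splitting adversary are asymptotically optimal. For every $\sigma\le1$, the right side bounds the limit superior. For $\sigma=1$ and every $\delta$,*
$$V_{N,1}(\delta)\le\sqrt{\frac{1+2\log(N/2)}\delta}.$$

## 6 Unrestricted Losses

When $\sigma=1$, using the full variance forces $q\in\{\pm1\}^N$, and an even split may not exist. The formula is then not exact. For example, a vector $h\in\mathbb R^3$ with zero sum satisfies $\|h\|_1^2\le\frac83\|h\|_2^2$. So $\frac43\|\mu\|_2^2$ is 1-strongly convex on $\Delta_3$, and its range is $\frac89<D_3\approx0.905$.

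This defect disappears as $N$ grows. To prove it, we interpolate between independent signs and the max adversary.

> The **heat–max adversary** relabels the experts so that $\mu_1$ is largest, and sets $\rho=\min\{1,\mu_1/(1-\mu_1)\}$. It draws a fair sign $q_1$. Given $q_1$, the other losses are independent signs with mean $-\rho q_1$. If $\sigma<1$, all losses are then multiplied by $\sigma$.

For this rule, $\Psi$ violates (3) by an amount controlled by $\sum_{j\ge2}\mu_j^2$. The weights of the many experts spread over a wide range of scales, which suggests that two experts will rarely be heavy at once. Appendix C makes this precise by constructing a correction $K\ge0$ such that $\Psi+K$ satisfies (3) and $K(\mathbf 1/N)\to0$.

**Theorem 6 (Lower bound for unrestricted losses).** *There are absolute constants $c,C>0$ such that, for every $N\ge2$ and every $\sigma\le1$,*
$$\liminf_{\delta\to0}\frac{\delta\,V_{N,\sigma}(\delta)^2}{2\sigma^2}\ \ge\ \max\Big\{\frac89D_N,\ D_N-\frac C{(\log N)^c}\Big\}.$$

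Let $D_N^{\rm opt}$ be the infimum of the ranges of continuous functions on $\Delta_N$ that are 1-strongly convex for $\|\cdot\|_1$. By conjugacy, it is also the infimum of those $D$ for which some convex $f$, 1-smooth for $\|\cdot\|_\infty$, satisfies
$$\max_ix_i\le f(x)\le\max_ix_i+D\quad\text{for all }x.$$
Such an $f$ has $\nabla f\in\Delta_N$. The proof of (5) applies to it and gives $V_{N,1}(\delta)\le\sqrt{2D/\delta}$. Proposition 3 and Theorem 6 therefore have the following consequence.

**Corollary 7 (Optimal regularizer and optimal smoothing).** *For every $N\ge2$,*
$$\log\frac N2+\frac12-\frac C{(\log N)^c}\ \le\ D_N^{\rm opt}\ \le\ \log\frac N2+\frac12 .$$
*The upper bound is attained by the regularizer $\Psi$ and the smoothing $u$.*

Thus the negative entropy and log-sum-exp exceed the optimum by $\log2-\frac12+o(1)$.

## 7 Matrix Potentials

For a Hermitian $N\times N$ matrix $X$, let $U(X)$ be the value of $u$ at the eigenvalues of $X$. Appendix D shows that (4) extends without loss: $D^2U(X)[A]\le\operatorname{tr}(WA^2)$ for a density matrix $W=W(X)$. Below, $\|\cdot\|$ is the operator norm.

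**Theorem 8 (Sharp matrix martingale inequality).** *Let $B_k$ be finitely many independent Brownian motions, let $A_k$ be predictable Hermitian $N\times N$ matrices, and let $X_t=\sum_k\int_0^tA_k\,dB_k$. For every stopping time $\tau$ for which the right side is finite,*
$$\mathbb E\,\lambda_{\max}(X_\tau)\le\Big(\big(1+2\log(N/2)\big)\ \mathbb E\int_0^\tau\Big\|\sum_kA_k^2\Big\|\,dt\Big)^{1/2}.$$
*For every $N\ge2$ the constant is best possible, even for diagonal matrices.*

The Hessian bound also shows that $U$ is 1-smooth for the operator norm. Hence Corollary 7 holds for density matrices with the trace norm as well. The lower bound follows by restricting to diagonal matrices.

## 8 Fixed Horizon Potentials

Lemma 4 also solves the fixed horizon problem. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$M_N=N\varphi\big(\Phi^{-1}(1/N)\big).$$
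For $s>0$ and a standard normal variable $Z$, consider
$$w(x,s)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\sum_i\mathbb E\big(x_i-\lambda+\sqrt s\,Z\big)_+\Big\}.\tag{11}$$
The weights that appear in its Hessian always satisfy the hypothesis of Lemma 4, so no splicing is needed. The calculation is in Appendix E.

**Theorem 9 (Fixed horizon).** *For every $N\ge2$ and $\sigma^2\le\frac23$, the minimax regret over $T\ge2$ periods is $\sigma M_N\sqrt T+O_{N,\sigma}(\log T)$. The upper bound holds for every $\sigma\le1$.*

## 9 Related Work

### 9.1 The Limiting PDE

Drenska and Kohn (2020) characterize the fixed horizon and geometric limits by PDEs whose operator maximizes $D^2u[q]$ over the cube. The counterpart for random stopping and Brownian experts is the obstacle problem
$$\max\Big\{\max_{\Sigma}\operatorname{tr}(\Sigma D^2u)-1,\ \ \max_ix_i-u\Big\}=0,$$
where $\Sigma$ ranges over correlation matrices. Lemma 4 and the formulas in Appendix B show that (7) solves this equation wherever $d\neq2$, with stopping region $\{d\ge2\}$.

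Like those of Kobzar et al. (2020a,b), our proofs are verification arguments and use no PDE theory. Our lower-bound potentials differ from theirs in being functions of a belief. The duality between martingales, regret and strong convexity behind this choice is due to Pisier (1975), Abernethy et al. (2009) and Srebro et al. (2011). Belief martingales and the function $\varphi\circ\Phi^{-1}$ appear in Mertens and Zamir (1977).

Several other ingredients have precedents:

- Ordentlich and Weinberger (2005) showed that Pinsker's inequality improves when a distribution cannot be split evenly. The correction $G$ uses this slack.
- The hypothesis of Lemma 4 is the classical condition for Gaussian variables to admit a coupling with constant sum (see Wang and Wang, 2016).
- The number $M_N$ is the Lai–Robbins (1976) bound on the expected maximum of dependent standard Gaussians, and (11) is a potential of drifting-games type (see Luo and Schapire, 2014b). Theorem 9 shows that this bound can be attained sequentially.

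### 9.2 Relationship to Existing Bounds

Exact solutions for every $N$ were known for a budget on the best expert's loss (Abernethy et al., 2008) and for losses that are basis vectors (Luo and Schapire, 2014a). We know of no earlier one for the settings of Theorems 5 and 9. The following table compares our constants with that of exponential weights.

| $N$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Exponential weights, $\sqrt{2\log N}$ | 1.177 | 1.482 | 1.665 | 1.794 | 2.146 | 3.035 |
| Random stopping, $\sqrt{2D_N}$ | 1.000 | 1.346 | 1.545 | 1.683 | 2.054 | 2.971 |
| Fixed horizon, $M_N$ | 0.798 | 1.091 | 1.271 | 1.400 | 1.755 | 2.665 |

Gaussian tail asymptotics give $M_N^2=2\log N-\log\log N+O(1)$. For $\sigma^2\le\frac23$, control of the stopping time therefore adds $\log\log N+O(1)$ to the squared constant.

Under independent geometric stopping, Kobzar et al. (2020b) leave a factor $\sqrt\pi/2$ between their heat lower bound and the exponential weights bound as $N\to\infty$. By Theorem 6, an upper bound can remove this factor only by using more about the stopping time than its mean.

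Gatmiry et al. (2025) compute regularizers that are optimal up to a constant factor for general convex sets. For the maximum function, Samakhoana and Grimmer (2025) give an elementary lower bound on $D_N^{\rm opt}$ asymptotic to about $0.8145\log N$. They also show that log-sum-exp is not exactly optimal, and find optimal smoothings in small dimensions. The classical adversary with independent signs (Cesa-Bianchi et al., 1997) implies $D_N^{\rm opt}\ge\log N-\frac12\log\log N-O(1)$. Corollary 7 reduces the remaining unbounded gap to $o(1)$.

For matrices, the standard trace exponential argument (see Tropp, 2012) gives Theorem 8 with the constant $2\log N$.

## 10 Conclusion

Allowing the stopping time to depend on the losses makes the expert problem easier to solve. One explicit potential is optimal for every $N$ when $\sigma^2\le\frac23$. For unrestricted losses, it is optimal up to a vanishing additive error in $D_N$. It also gives the sharp constant for continuous matrix martingales.

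The true order of $D_N-D_N^{\rm opt}$ remains open, and we have not tried to optimize the exponent in Theorem 6. The independent geometric version also remains unsolved for general $N$, even when $\sigma^2\le\frac23$.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Lower Bound

Fix $0<D<D'<\operatorname{gap}(\psi)$. Choose $\kappa\in(0,\frac12)$ so that $\psi\ge\psi(\mu_0)+D'$ on $\Delta^\circ\setminus\Delta^\kappa$. Run the associated adversary with $\eta=\sigma\sqrt{2D\delta}$, and let $\tau_0$ be the first time that $\mu_t$ leaves $\Delta^\kappa$. Implied constants below may depend on everything except $\delta$.

Since $|h_i|\le2\mu_i$, each step multiplies each coordinate by $1+O(\eta)$. For small $\delta$, all steps up to $\tau_0$ therefore stay in $\Delta^{\kappa/2}$. The rule is symmetric and $h$ is linear in $q$, so $\mu_t$ and $x_t$ are martingales.

By Taylor's theorem, the bound on the third derivatives, and (3),
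$$\mathbb E[\psi(\mu_t)-\psi(\mu_{t-1})\mid\text{past}]\le\frac{\eta^2}{2\sigma^2}+O(\eta^3)=D\delta+O(\delta^{3/2}).$$
If $\mathbb E\tau_0<\infty$, optional stopping gives $D'\le(D\delta+O(\delta^{3/2}))\,\mathbb E\tau_0$. So in all cases $\mathbb E\tau_0>1/\delta$ for small $\delta$.

We can thus choose an independent random integer $n$, taking at most two consecutive values, such that $\tau=\tau_0\wedge n$ has mean exactly $1/\delta$. The adversary stops at $\tau$.

Every player has expected loss zero. By (1) and the product rule for martingales,
$$R(p,a)\ge\mathbb E\langle\mu_\tau,x_\tau\rangle=\mathbb E\sum_{t\le\tau}\frac{\eta\langle h_t,q_t\rangle}{m(\mu_{t-1})}=\frac\eta\delta=\sigma\sqrt{\frac{2D}\delta}.$$
Let $D$ increase to $\operatorname{gap}(\psi)$. ∎

### A.2 Upper Bound

The map $W$ is continuous. Mollifying (4), applying Taylor's theorem and passing to the limit gives
$$u(x+y)\le u(x)+\langle\nabla u(x),y\rangle+\int_0^1(1-s)\sum_iW_i(x+sy)\,y_i^2\,ds .$$
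The integral is at most $\frac12\|y\|_\infty^2$. It is also at most $\frac12e^{2\|y\|_\infty}\sum_iW_i(x)y_i^2$.

Take $x=\eta x_{t-1}$ and $y=-\eta q_t$, sum over $t$, and use $u(\eta x_T)\ge\eta\max_ix_{T,i}$. The first estimate gives (5). The second has conditional expectation at most $\frac12e^{2\eta}\eta^2\sigma^2$. Summing either estimate over $t\le\tau$ and using (1) gives (6). ∎

## Appendix B. Proof of Proposition 3

**Regularity.** Since $\log\sum_je^{x_j}=x_i+\log(1+e^{-d_i})$, we can write
$$u(x)=\log\sum_je^{x_j}+\frac12-\log2+\sum_ik(d_i),\tag{12}$$
where $k=0$ on $(-\infty,0]$ and
$$k(d)=\tfrac18(2-d)_+^2-\log(1+e^{-d})-\tfrac12+\log2\qquad(d\ge0).$$
We have $k(0)=k'(0)=k''(0)=0$, and $k'$ is bounded and Lipschitz. So $\nabla u$ is Lipschitz, and $u$ is $C^2$ away from $\{d=2\}$.

If $d\le0$, then $\log\sum_je^{x_j}\ge\max_ix_i+\log2$. Hence $u\ge\max_ix_i$ everywhere.

A shift by $y$ changes each unnormalized weight $\min\{e^{x_i},\sum_{j\ne i}e^{x_j}\}$ by a factor between $e^{-\|y\|_\infty}$ and $e^{\|y\|_\infty}$. This gives the required bound on $W$.

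**The Hessian.** Write $p=\nabla u(x)$. If $d\le0$, then $p=W$ is the vector of exponential weights, and
$$D^2u[q]=\operatorname{Var}_p(q)\le\sum_iW_iq_i^2.$$

If $d=d_1\in(0,2)$, put $r_j=e^{x_j}/\sum_{l\ne1}e^{x_l}$ for $j\ne1$, and $\bar q=\sum_{j\ne1}r_jq_j$. Then
$$p_1=\tfrac12+\tfrac d4,\qquad p_j=(1-p_1)r_j,\qquad W_1=\tfrac12,\qquad W_j=\tfrac12r_j .\tag{13}$$
Differentiating once more,
$$D^2u[q]=\tfrac14(q_1-\bar q)^2+(1-p_1)\operatorname{Var}_r(q)\le\tfrac12q_1^2+\tfrac12\bar q^2+\tfrac12\operatorname{Var}_r(q)=\sum_iW_iq_i^2 .$$

If $d>2$, then $p$ is a vertex and the Hessian vanishes. Thus $u$ is a convex upper-bound potential. In particular, it is 1-smooth for $\|\cdot\|_\infty$.

**The conjugate.** For $p_1\ge\frac12$ and $p_j=(1-p_1)r_j$, formula (8) becomes
$$\Psi(p)=(1-p_1)\sum_{j\ne1}r_j\log r_j+2\big(p_1-\tfrac12\big)^2-\log2 .$$
Substituting (13) gives
$$\langle p,x\rangle-\Psi(p)=x_1-\tfrac d2+\tfrac{d^2}8+\log2=u(x)-\tfrac12+\log2 .$$
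For $d\le0$, the two outer expressions are equal by the usual entropy identity.

Every point of $\Delta^\circ$ is $\nabla u(x)$ for some $x$ with $d<2$. Hence $u^*=\Psi-\frac12+\log2$ on $\Delta^\circ$, and on $\Delta_N$ by continuity along segments. Strong convexity follows by duality. Being convex and symmetric, $\Psi$ is smallest at $\mathbf 1/N$ and largest at the vertices, so its range is $D_N$. ∎

## Appendix C. Proof of Theorem 6

Multiplying the losses by $\sigma$ multiplies both $m$ and $\mathcal L$ by $\sigma^2$. It therefore suffices to construct rules and potentials for $\sigma=1$.

### C.1 The Factor 8/9

If $\max_i\mu_i\le\frac12$, form the three groups in the proof of Lemma 4. The heaviest has weight $A\in[\frac13,\frac12]$. Give it a fair sign and give all other experts the opposite sign. Then $m=4A(1-A)\ge\frac89$, so (9) gives $\mathcal L(\frac89\Psi)\le m^2$.

If $\max_i\mu_i>\frac12$, use the max adversary and (10). Thus $\frac89\Psi$ is a lower-bound potential, and Theorem 1 gives the first bound.

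### C.2 Covariances of the Heat–Max Adversary

From now on we use the heat–max rule, with $\mu_1$ the largest coordinate. By adjusting $C$, we may assume that $N\ge3$. Put
$$S=\sum_i\mu_i^2,\qquad c_{ij}=\mathbb E(q_i-b)(q_j-b).$$
Then
$$\mathcal Lf=\sum_{i,j}c_{ij}\mu_i\mu_j\partial_{ij}f .$$
We also use the positive semidefinite form $\Gamma(f,g)=\sum_{i,j}c_{ij}\mu_i\mu_j\,\partial_if\,\partial_jg$, and write $\Gamma(f)=\Gamma(f,f)$.

Suppose that $\mu_1\le\frac12$. The choice of $\rho$ gives $\mathbb E[b\mid q_1]=0$. For distinct $j,l\ge2$,
$$\mathbb Eq_1q_j=-\rho,\qquad\mathbb Eq_jq_l=\rho^2,\qquad\mathbb Eq_1b=0,\qquad\mathbb Eq_jb=(1-\rho^2)\mu_j,$$
and
$$\beta:=\mathbb Eb^2=(1-\rho^2)\sum_{j\ge2}\mu_j^2\le S\le\tfrac12 .$$
It follows that $c_{11}=1+\beta$ and $c_{jj}\ge(1-\mu_j)^2$. Hence
$$c_{ii}\ge\tfrac14\quad\text{for all }i\qquad\text{if }\mu_1\le\tfrac12.\tag{14}$$
Since $\rho\le2\mu_1$ and $\rho^2\le4S$, these formulas also give
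$$|c_{ij}-\mathbf 1_{i=j}|\le C(\mu_i+\mu_j+S).\tag{15}$$
For $\mu_1>\frac12$, (15) is trivial because $S\ge\frac14$ and $|c_{ij}|\le4$.

If $\mu_1\le\frac12$, then $m=1-\beta\ge\frac12$, and (9) gives $\mathcal L\Psi\le m^2+\beta$. If $\mu_1>\frac12$, the rule is the max adversary, and (10) gives $\mathcal L\Psi=m^2$. We therefore seek a function $K\ge0$, small at $\mathbf 1/N$, such that
$$\mathcal LK\le0\ \text{ everywhere},\qquad \mathcal LK\le-\sum_{j\ge2}\mu_j^2\ \text{ if }\mu_1\le\tfrac12 .\tag{16}$$

### C.3 A Potential for Pairs of Experts

For $s,t\in(0,1]$, put
$$\ell_1=1-\log s,\qquad \ell_2=1-\log t,\qquad r=(\ell_1^2+\ell_2^2)^{1/2}\ge\sqrt2.$$
Define
$$F(r)=r^{-1/4}e^{-r/\sqrt2},\qquad g(\ell)=1-e^{-\ell/2},$$
and
$$f(s,t)=\sqrt{st}\,F(r)\,g(\ell_1)\,g(\ell_2),\qquad\Lambda(\mu)=\sum_{i<j}f(\mu_i,\mu_j).$$

**Lemma 10.** *There is an absolute constant $C_0$ such that $\mathcal L\Lambda\le C_0S\Lambda$. Moreover, $\Lambda(\mathbf 1/N)\le(\log N)^{-1/4}$, and $\Lambda(\mu)\ge c\epsilon^3$ whenever two coordinates of $\mu$ are at least $\epsilon$.*

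*Proof.* For any function $Q(\ell_1,\ell_2)$,
$$(s^2\partial_s^2+t^2\partial_t^2)(\sqrt{st}\,Q)=\sqrt{st}\,\big(\partial_{\ell_1}^2+\partial_{\ell_2}^2-\tfrac12\big)Q .$$
The Laplacian of the radial function $F$ satisfies
$$\frac{F''+F'/r}F=\frac12-\frac1{2\sqrt2\,r}+\frac1{16r^2}\le\frac12 .$$
The cross terms in the Laplacian of $F(r)g(\ell_1)g(\ell_2)$ are negative, since $F'<0<g'$. Also $g''(\ell_1)/g(\ell_1)\le-\sqrt s/8$, and likewise for $\ell_2$. Hence
$$s^2f_{ss}+t^2f_{tt}\le-\tfrac18(\sqrt s+\sqrt t)f .$$

The derivatives of $\log f$ of orders one to three with respect to $(\ell_1,\ell_2)$ are bounded on $[1,\infty)^2$. In particular, $s^2f_{ss}$, $stf_{st}$ and $t^2f_{tt}$ are at most $Cf$ in absolute value. By (15),
$$\frac{\mathcal Lf(\mu_i,\mu_j)}{f(\mu_i,\mu_j)}\le-\tfrac18(\sqrt{\mu_i}+\sqrt{\mu_j})+C(\mu_i+\mu_j+S).$$
There is a constant $C'$ with $Cs\le\sqrt s/8+C's^2$ on $[0,1]$. So the right side is at most $C_0S$. Summing over pairs proves the first claim.

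At $\mathbf 1/N$ we have $r=\sqrt2(1+\log N)$, so each pair contributes at most $N^{-2}(\log N)^{-1/4}$. Finally, if $s,t\ge\epsilon$, then $r\le\sqrt2(1-\log\epsilon)\le\sqrt2/\epsilon$. This gives $f(s,t)\ge c\epsilon^{9/4}\ge c\epsilon^3$. ∎

### C.4 Removing the Growth Term

Let $H=\sqrt{1-S}$. The chain rule gives
$$\frac{\mathcal LH}H=-\frac{\mathcal LS}{2(1-S)}-\Gamma(\log H),\qquad \Gamma(\log H)=\frac{\Gamma(S)}{4(1-S)^2},\qquad \mathcal LS=2\sum_ic_{ii}\mu_i^2\ge0 .$$
We claim that
$$J:=\frac{\mathcal LS}{2(1-S)}+\frac12\Gamma(\log H)\ge\frac S{16}.\tag{17}$$
Write $s=\mu_1$. There are three cases.

- If $s\le\frac12$, then (14) gives $\mathcal LS\ge S/2$.
- If $\frac12<s\le\frac34$, then $\mathcal LS\ge2h_1^2=8s^2(1-s)^2\ge\frac9{32}$.
- If $s>\frac34$, then $|\langle\nabla S,h\rangle|\ge4s(1-s)(2s-1)\ge\frac32(1-s)$, while $1-S\le2(1-s)$. So $\Gamma(\log H)\ge\frac9{64}$.

Since $S\le1$, (17) holds in each case.

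Set $\alpha=\min\{\frac13,\frac1{32C_0}\}$ and $P=\Lambda^\alpha H$. Then
$$\frac{\mathcal LP}P=\alpha\frac{\mathcal L\Lambda}\Lambda-\alpha(1-\alpha)\Gamma(\log\Lambda)+2\alpha\Gamma(\log\Lambda,\log H)+\frac{\mathcal LH}H .$$
Completing the square bounds the sum of the two middle terms by $\frac\alpha{1-\alpha}\Gamma(\log H)\le\frac12\Gamma(\log H)$. By Lemma 10 and (17),
$$\mathcal LP\le(\alpha C_0S-J)P\le-\frac{SP}{32}.\tag{18}$$

### C.5 The Correction

Fix $\epsilon\in(0,1)$, and let $\theta(s)=16\epsilon^2s/(\epsilon+s)$. This function is concave, with $0\le\theta(s)\le16\epsilon s$, and $\theta''\le-4$ on $[0,\epsilon]$. For a large absolute constant $C_1$, define
$$K=\sum_i\theta(\mu_i)+\frac{C_1}\epsilon P .$$
The operator $\mathcal L$ sends both terms to nonpositive functions. To check the second part of (16), let $\mu_1\le\frac12$.

If $\mu_j<\epsilon$ for all $j\ge2$, then (14) gives $\mathcal L\sum_i\theta(\mu_i)\le-\sum_{j\ge2}\mu_j^2$.

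Otherwise two coordinates are at least $\epsilon$. Since $H\ge1/\sqrt2$ and $\alpha\le\frac13$, Lemma 10 gives $P\ge c\epsilon$. Then (18) gives $\mathcal LK\le-S$, provided $C_1$ is large enough.

This proves (16), so $\psi=\Psi+K$ satisfies (3). The bounds on the derivatives of $\log f$, together with $1-S\ge\kappa$ on $\Delta^\kappa$, give the required regularity. Since $K\ge0$,
$$\operatorname{gap}(\psi)\ge D_N-K(\mathbf 1/N)\ge D_N-16\epsilon-\frac{C_1}\epsilon(\log N)^{-\alpha/4}.$$
Take $\epsilon=(\log N)^{-\alpha/8}$. If the right side is positive, apply Theorem 1. Otherwise the bound is trivial. ∎

## Appendix D. Proof of Theorem 8

### D.1 The Hessian Bound

For $N\ge3$, the top eigenvalue is simple near $\{d\ge0\}$. By (12), $U$ is therefore $C^1$ everywhere and $C^2$ away from the smooth hypersurface $\{d=2\}$. The same holds for $N=2$, where $U=\frac12\operatorname{tr}X+\frac12+\frac18d^2$ is a polynomial on $\{d<2\}$.

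Work in an eigenbasis of $X$, with eigenvalues $x$ and $p=\nabla u(x)$. The Hessian formula for spectral functions is
$$D^2U[A]=D^2u[(A_{ii})_i]+\sum_{i\ne j}\frac{p_i-p_j}{x_i-x_j}|A_{ij}|^2,$$
with the quotients extended by continuity (Lewis and Sendov, 2001). In the Hermitian case it follows here by the chain rule from the standard second derivatives of $\operatorname{tr}e^X$ and of a simple eigenvalue. We claim that
$$0\le\frac{p_i-p_j}{x_i-x_j}\le\frac{W_i+W_j}2 .\tag{19}$$

For $d\le0$, this is the inequality between the logarithmic and arithmetic means. For $0<d<2$, the same inequality and (13) cover every pair that omits the leader.

For the leader and another index $j$, we have $x_1-x_j=d+\log(1/r_j)$. Since $1-r\le\frac{1+r}2\log\frac1r$ on $(0,1]$,
$$p_1-p_j=\frac{1-r_j}2+\frac{1+r_j}4\,d\ \le\ \frac{1+r_j}4\Big(\log\frac1{r_j}+d\Big)=\frac{W_1+W_j}2(x_1-x_j).$$
For $d>2$, the difference $p_1-p_j$ keeps its value at $d=2$, and the other quotients vanish. This proves (19).

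Combining (19) with (4), and viewing $W$ as a diagonal matrix, gives $0\le D^2U[A]\le\operatorname{tr}(WA^2)$. Hence, almost everywhere,
$$\sum_kD^2U[A_k]\le\Big\|\sum_kA_k^2\Big\| .$$
In particular, $\nabla U$ is Lipschitz, and the last inequality is preserved by mollification.

Apply Itô's formula to the mollified functions and pass to the limit. Since $\nabla U$ is bounded, the stochastic integral has mean zero. We obtain
$$\eta\,\mathbb E\lambda_{\max}(X_\tau)\le\mathbb E\,U(\eta X_\tau)\le D_N+\frac{\eta^2}2\,\mathbb E\int_0^\tau\Big\|\sum_kA_k^2\Big\|\,dt .$$
Optimizing over $\eta$ proves the inequality.

### D.2 Sharpness

Write the covariance of the splitting rule as $\sigma^2\Sigma(\mu)$, so that $\Sigma(\mu)$ has unit diagonal. Generate one period as follows. Run a fresh $N$-dimensional Brownian motion $B$ until $\|B\|_2=\sqrt N$, and let $q=\Sigma(\mu)^{1/2}B$ at that time. The period has mean duration one. The vector $q$ is bounded and symmetric, with covariance $\Sigma(\mu)$.

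The quantities $m$ and $\mathcal L$ depend only on the covariance, so $\Psi$ satisfies (3) for this rule with $\sigma=1$. Appendix A.1 uses only the boundedness of $q$, and not the particular bound 1. For every $0<D<D_N$ and all small $\delta$, it gives a stopping rule with mean total duration $1/\delta$ and
$$\mathbb E\max_ix_i\ge\sqrt{2D/\delta}.$$

Concatenate the paths $-\Sigma(\mu)^{1/2}B$ and place them on the diagonal of a matrix. The resulting martingale has $\sum_kA_k^2=I$. Hence the constant $2D_N$ cannot be lowered. ∎

## Appendix E. Proof of Theorem 9

Implied constants in this appendix depend on $N$ and $\sigma$. Put $z_i=(x_i-\lambda)/\sqrt s$. The minimizer in (11) is the unique solution of $\sum_i\Phi(z_i)=1$, and it depends smoothly on $(x,s)$. With $\omega_i=\varphi(z_i)/\sqrt s$, differentiation gives
$$\partial_iw=\Phi(z_i),\qquad w_s=\frac12\sum_i\omega_i,\qquad D^2w[q]=\sum_i\omega_iq_i^2-\frac{\langle\omega,q\rangle^2}{\sum_i\omega_i}.\tag{20}$$
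Since $\mathbb E(z+Z)_+=z\Phi(z)+\varphi(z)$, we have $w(0,s)=M_N\sqrt s$. Also $0\le w(x,s)-\max_ix_i\le N\sqrt s$.

**The weights.** The function $I=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$ and vanishes at $0$, so it is subadditive. It also satisfies $I(p)=I(1-p)$. For $p=\nabla w$, we conclude that
$$I(p_i)=I\Big(\sum_{j\ne i}p_j\Big)\le\sum_{j\ne i}I(p_j).$$
Thus Lemma 4 applies to $\omega$ at every $(x,s)$.

**Discretization error.** The minimizer $\lambda$ is increasing in each $x_i$ and commutes with common shifts. It is therefore 1-Lipschitz for $\|\cdot\|_\infty$, and $\omega$ is $O(1/s)$-Lipschitz in $x$. The map $\omega\mapsto\omega\omega^{\mathsf T}/\sum_i\omega_i$ has bounded derivatives on the positive orthant. So $D^2w$ is also $O(1/s)$-Lipschitz in $x$.

Next, $\partial_sz_i=-(z_i-\bar z)/(2s)$, where $\bar z$ is the $\omega$-weighted mean of $z$. It follows that
$$0\le\partial_s\sum_i\varphi(z_i)\le\frac1{2s}\sum_iz_i^2\varphi(z_i),$$
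and hence $w_{ss}=O(s^{-3/2})$.

Let $s_t=1+\sigma^2(T-t)$. Taylor's theorem now gives
$$w(x_t,s_t)-w(x_{t-1},s_{t-1})=-\langle\nabla w,q_t\rangle+\tfrac12D^2w[q_t]-\sigma^2w_s+O(1/s_t),\tag{21}$$
with derivatives evaluated at $(x_{t-1},s_t)$. The errors sum to $O(\log T)$.

**The two bounds.** By (20), the term $\frac12D^2w[q_t]-\sigma^2w_s$ has nonpositive conditional expectation for every admissible adversary. Summing (21) shows that the player $p_t=\nabla w(x_{t-1},s_t)$ has regret at most $M_N\sqrt{1+\sigma^2T}+O(\log T)$.

If $\sigma^2\le\frac23$, let the adversary draw $q_t$ from Lemma 4 with the weights $\omega$ at $(x_{t-1},s_t)$. Then that conditional expectation is zero, and so is the conditional mean of $q_t$. Summing (21) shows that every player has regret at least $M_N\sqrt{1+\sigma^2T}-O(\log T)$. ∎
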